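# A 2-approximation for the degree-constrained 2-connected subgraph problem with degrees at most 2b(v)+4

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of finding a minimum-cost 2-node-connected spanning subgraph of an undirected graph, subject to degree bounds $b(v)$. Khandekar, Kortsarz, and Nutov computed a solution with at most 4 times the optimal cost and degrees at most $5b(v)+3$. We give a deterministic polynomial-time algorithm whose solution has at most twice the optimal cost and degrees at most $2b(v)+4$. Thus the classical ratio 2 for the problem without degree bounds can be kept, with the degree factor 2 familiar from edge-connectivity. To our knowledge, no cost ratio below 3 has been published for this problem with degrees $O(b(v))$. The algorithm is iterative rounding on a linear program that has spanning tree partition inequalities for $G-v$ exactly as long as it has the degree constraint of $v$. We show that these inequalities can be uncrossed with the cut constraints and with each other, and that the resulting extreme points can be rounded at threshold $1/2$.

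*Keywords:* Node-connectivity; Degree bounds; Iterative rounding; Partition inequalities

## 1. Introduction

### 1.1. Problem considered

A network that must survive the failure of any one node should also avoid placing too many links at a single node. We study the basic problem that combines these two demands. A graph on at least three nodes is *2-connected* if deleting any one node leaves it connected.

> **Degree-Constrained 2-Connected Subgraph**
> *Instance:* An undirected graph $G=(V,E_G)$ with $|V|\ge3$, costs $c_e\ge 0$ on its edges, a set $B\subseteq V$, and an integer $b(v)$ for each $v\in B$.
> *Objective:* Among the 2-connected spanning subgraphs $H$ with $\deg_H(v)\le b(v)$ for every $v\in B$, find a cheapest one.

Parallel edges do not help, so we assume that $G$ is simple. If $B=V$ and all bounds equal 2, the feasible solutions are the Hamiltonian cycles. Hence some violation of the bounds must be allowed. A *$(\beta(b(v)),\alpha)$-approximation* is a polynomial-time algorithm that, on a feasible instance, returns a 2-connected spanning subgraph of cost at most $\alpha\cdot\mathsf{opt}$ in which each $v\in B$ has degree at most $\beta(b(v))$.

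### 1.2. Previous and related work

Without degree bounds, ratio 2 is achieved by the algorithm of Auletta, Dinitz, Nutov, and Parente [1]. Fleischer, Jain, and Williamson [6] obtained the same ratio by extending Jain's iterative rounding method [11].

Degree bounds are better understood for edge-connectivity requirements. Lau, Naor, Salavatipour, and Singh [13] gave a $(2b(v)+3,2)$-approximation, and Louis and Vishnoi [15] reduced the additive term to 2. Lau and Singh [14] obtained $(b(v)+O(r_{\max}),2)$, where $r_{\max}$ is the largest requirement.

For $k$-connected spanning subgraphs with $k$ fixed, Feder, Motwani, and Zhu [5] approximated the degrees within a factor $O(\log n)$, with no bound on the cost. Khandekar, Kortsarz, and Nutov [12] gave the first constant bicriteria ratio for $k=2$, namely $(5b(v)+3,4)$, by augmenting a low-degree spanning tree. Nutov [17] extended their method to larger $k$.

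Fukunaga, Nutov, and Ravi [7] obtained $(2b(v)+O(k),4)$ for undirected $k$-out-connectivity. They deduced a $(2b(v)+O(k\sqrt k),O(k))$-approximation for $k$-connectivity. For $k=2$ this gives degrees $2b(v)+O(1)$, but the cost guarantee is no better than 4. Ene and Vakilian [4] obtained $(6b(v)+5,3)$ for element-connectivity, and constant ratios for several node-connectivity problems. We know of no published algorithm for our problem that combines a cost ratio below 3 with degrees $O(b(v))$.

### 1.3. Our result and techniques

**Theorem 1.1.** Degree-Constrained 2-Connected Subgraph *has a deterministic $(2b(v)+4,\,2)$-approximation algorithm.*

Every feasible instance has $b(v)\ge 2$, so both guarantees of [12] are improved.

The rounding scheme is that of Lau et al. [13]: buy the edges of value at least $1/2$, and release a degree constraint when few undecided edges remain at its node. Its analysis uses tokens at the edges of a constrained node $v$ to pay for the degree constraint of $v$. With node-connectivity, $v$ may be the cut-node of many tight constraints, which compete for the same tokens. This difficulty was pointed out in [12].

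We overcome it by strengthening the linear program. While $v$ has a degree constraint, we require the fractional solution to dominate a fractional spanning tree of $G-v$. The corresponding node-partition inequalities go back to Grötschel and Monma [9]. Grout, Cheriyan, and Laekhanukit [10] studied the resulting relaxation without degree bounds. We show that the tight partition inequalities of $v$ can be paid for without any token located at $v$. The tokens at $v$ then pay for its degree constraint and supply the surplus needed by the rest of the count. Since this surplus requires enough undecided edges at $v$, we discard the partition inequalities of $v$ together with its degree constraint.

Several ingredients are known. Node cuts are uncrossed as in [6]. Uncrossing partitions of one ground set is standard; see [2], and see [18] for partition constraints in iterative rounding. The count away from constrained nodes is Jain's [11], written with an integrality argument similar to that of Nagarajan, Ravi, and Singh [16]. The new steps are Lemmas 3.3 and 3.4, which reconcile the partitions of $V-v$ with the cuts and with the partitions of $V-u$, and Lemma 4.3, which pays for them.

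Section 2 derives Theorem 1.1 from a lemma on extreme points. Sections 3 and 4 prove that lemma.

## 2. The algorithm (Theorem 1.1)

**Definition 2.1.** A *separation* is a pair $\hat S=(S,S^*)$ of disjoint nonempty node sets whose *boundary* $\Gamma(\hat S)=V\setminus(S\cup S^*)$ has at most one node. An edge *covers* $\hat S$ if it joins $S$ to $S^*$, and $\delta(\hat S)$ is the set of these edges. A set $\emptyset\ne S\subsetneq V$ is identified with the *cut* $(S,V\setminus S)$. For a partition $P$ of a subset of $V$, $\delta(P)$ is the set of edges that join different parts of $P$.

The algorithm maintains a set $F$ of bought edges, a disjoint set $E$ of undecided edges, and a set $W\subseteq B$ of nodes that are still constrained. We call the nodes of $W$ *hubs*. Given $x\in[0,1]^E$, let $z$ equal $x$ on $E$, one on $F$, and zero elsewhere. The polytope $\mathcal P(F,E,W)$ consists of the vectors $x\in[0,1]^E$ satisfying

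$$
\begin{aligned}
z(\delta(\hat S))&\ge 2-|\Gamma(\hat S)| &&\text{for every separation }\hat S, &&(1)\\
z(\delta(P))&\ge |P|-1 &&\text{for every } v\in W \text{ and every partition } P\text{ of }V-v, &&(2)\\
x(\delta(v)\cap E)&\le b(v)-\deg_F(v)/2 &&\text{for every }v\in W. &&(3)
\end{aligned}
$$

Every feasible subgraph lies in $\mathcal P(\emptyset,E_G,B)$. Hence the minimum $\tau$ of $c\cdot x$ over this polytope is at most $\mathsf{opt}$. Violated constraints (1) are found by minimum cut computations. Violated constraints (2) are found by Cunningham's algorithm [3], which minimizes $z(\delta(P))-|P|$ over the partitions of the nodes of a graph. So the ellipsoid method [8] gives an optimal extreme point in polynomial time.

The following lemma is proved later.

**Lemma 2.1.** *Let $E\neq\emptyset$, and let $x$ be an extreme point of $\mathcal P(F,E,W)$ with $0<x_e<1/2$ for all $e\in E$. Then some $v\in W$ has $\deg_E(v)\le5$.*

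> **Algorithm for Theorem 1.1**
> *Initialization:* $F\leftarrow\emptyset$, $E\leftarrow E_G$, $W\leftarrow B$. If $\mathcal P(F,E,W)$ is empty, report that the instance is infeasible.
> *While* $E\ne\emptyset$:
> 1. Compute an extreme point $x$ of $\mathcal P(F,E,W)$ of minimum cost.
> 2. Delete from $E$ the edges with $x_e=0$.
> 3. Move from $E$ to $F$ the edges with $x_e\ge1/2$.
> 4. Delete from $W$ the nodes with $\deg_E(v)\le5$.
>
> *Return* $(V,F)$.

**Proof of Theorem 1.1.** By Lemma 2.1, every iteration decreases $|E|+|W|$. Steps 2–4 do not decrease $z$. An edge moved to $F$ lowers the right side of (3) by $1/2$ and the left side by at least $1/2$. Thus the restriction of $x$ to the remaining edges belongs to the new polytope.

It follows that $c(F)$ plus twice the current LP optimum never increases, so finally $c(F)\le2\tau$. The final set $F$ satisfies (1), and therefore $(V,F)$ is 2-connected.

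Each $v\in B$ is deleted from $W$ at some point. If $\deg_E(v)=0$ at that point, then $\deg_F(v)\le2b(v)$ by (3). Otherwise the left side of (3) is positive, so $\deg_F(v)\le2b(v)-1$, and at most five more edges at $v$ are bought later. In both cases the final degree is at most $2b(v)+4$. □

To prove Lemma 2.1 we first describe the tight constraints. For an edge set $A$, let $\chi_A\in\mathbb R^E$ be the incidence vector of $A\cap E$. We abbreviate $\chi_{\delta(\hat S)}$ to $\chi(\hat S)$, and likewise for cuts and partitions. A separation is *tight* if (1) holds for it with equality.

**Definition 2.2.** Write $\hat S\le\hat T$ if $S\subseteq T$ and $S^*\supseteq T^*$. The *orientations* of $\hat S$ are $\hat S$ and its *reverse* $(S^*,S)$. Two separations are *nested* if they have orientations comparable under $\le$, and otherwise they *cross*. In a family of separations we identify each member with its reverse.

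**Definition 2.3.** A *merge sequence* of a hub $v$ is a sequence $P_0,\dots,P_m=\{V-v\}$ of partitions of $V-v$, with $m\ge0$, in which $P_i$ arises from $P_{i-1}$ by uniting two or more parts into one set $U$. These parts are the *constituents* of $U$. The *layer* $A_U$ consists of the edges of $E$ that join different constituents of $U$. The parts of $P_0$ are the *pieces* of $v$.

**Lemma 2.2.** *Let $x$ be an extreme point of $\mathcal P(F,E,W)$ with $0<x_e<1$ for all $e\in E$. There are a nested family $\mathcal L$ of tight separations with no hub in their boundaries, and a merge sequence for each hub, such that the following hold.*

*(i) $x(A_U)$ is an integer for every layer $A_U$.*

*(ii) The vectors $\chi(\hat S)$ for $\hat S\in\mathcal L$, the vectors $\chi_{A_U}$ of all layers, and the vectors $\chi(\{v\})$ for $v\in W$ together span $\mathbb R^E$.*

*(iii) Let $\mathcal N$ consist of $\mathcal L$ and the cuts of all pieces of all hubs. For every $\hat S\in\mathcal N$ and every hub $v$, one of $V\setminus S$ and $V\setminus S^*$ is contained in a piece of $v$.*

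## 3. Uncrossing the tight constraints (Lemma 2.2)

We consider only edges of $E\cup F$, so $z$ is positive on every edge. We use the following consequence repeatedly. Suppose that one list of edge sets counts every edge at least as often as another list, and that the two lists have the same total $z$-weight. Then their incidence vectors have the same sum.

Write $d(S)=z(\delta(S))$, so that $d(S)\ge2$ for every cut $S$.

### 3.1. Separations

Call a separation *proper* if its boundary is empty or is a node $w\notin W$ with $d(w)>2$. Let $\mathcal U_0$ be the span of the vectors of the tight proper separations.

Suppose that $\hat S$ is tight with boundary $\{w\}$, and that $d(w)=2$. Then $d(S)+d(S^*)=2z(\delta(\hat S))+d(w)=4$. So the cuts $S$ and $S^*$ are tight, and

$$2\chi(\hat S)=\chi(S)+\chi(S^*)-\chi(\{w\})\in\mathcal U_0 .$$

A constraint (1) whose boundary is a hub is also a constraint (2). Hence every tight constraint (1) either has its vector in $\mathcal U_0$ or is a tight constraint (2).

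Let $\mathcal L$ be a maximal nested family of tight proper separations.

**Lemma 3.1.** *The vectors of $\mathcal L$ span $\mathcal U_0$.*

**Proof.** Suppose not. Among the tight proper separations whose vector is outside the span, choose $\hat T$ crossing the fewest members of $\mathcal L$. By maximality it crosses some $\hat S\in\mathcal L$.

After possibly reversing $\hat T$, both $S\cap T$ and $S^*\cap T^*$ are nonempty. Indeed, otherwise a side of one of the two separations misses both sides of the other. That side is then $\{w\}$, where $w$ is the boundary node of the other separation, so $d(w)>2$. But a tight separation with side $\{w\}$ forces $d(w)\le2$, since $G$ is simple and $z\le1$.

Consider the pairs $\hat M=(S\cap T,S^*\cup T^*)$ and $\hat J=(S\cup T,S^*\cap T^*)$. Every node is in as many of their boundaries as of the boundaries of $\hat S,\hat T$. Every edge covers at most as many of $\hat M,\hat J$ as of $\hat S,\hat T$. Both pairs satisfy $z(\delta(\cdot))+|\Gamma(\cdot)|\ge2$, either by (1) or because the boundary has two nodes. Hence equality holds for both, and

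$$\chi(\hat S)+\chi(\hat T)=\chi(\hat M)+\chi(\hat J).$$

Each of $\hat M,\hat J$ is a tight proper separation, or has two boundary nodes and the zero vector.

We have $\hat M\le\hat S\le\hat J$. Let $\hat R\in\mathcal L$ be nested with $\hat T$. Some orientation of $\hat R$ lies below an orientation of $\hat S$, and some orientation of $\hat R$ lies below an orientation of $\hat T$. It is the same orientation of $\hat R$ in both cases, since $\hat S$ and $\hat T$ cross. If it lies below $\hat S$ and $\hat T$, then it lies below $\hat M$. Otherwise it lies below the reverse of one of them, and so below the reverse of $\hat M$. Thus $\hat R$ is nested with $\hat M$, and symmetrically with $\hat J$.

So $\hat M$ and $\hat J$ cross fewer members of $\mathcal L$ than $\hat T$ does. Their vectors are therefore in the span, and so is $\chi(\hat T)$, a contradiction. □

### 3.2. The partitions of one hub

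Call a partition $\pi$ of a node set *exact* if $z(\delta(\pi))=|\pi|-1$. For a hub $v$, a *tight $v$-partition* is an exact partition of $V-v$. The trivial partition $\{V-v\}$ is one. Let $\mathcal U_v$ be the span of the vectors of the tight $v$-partitions.

For a partition $P$ of $V-v$ and a nonempty set $Q\subseteq V-v$, the *trace* $P[Q]$ is the partition that $P$ induces on $Q$. The partition $P/Q$ is obtained by uniting all parts of $P$ that meet $Q$. We write $P\wedge P'$ for the coarsest common refinement and $P\vee P'$ for the finest common coarsening.

**Lemma 3.2.** *Let $P$ and $P'$ be tight $v$-partitions.*

*(i) Every trace satisfies $z(\delta(P[Q]))\le|P[Q]|-1$. If $P[Q]$ is exact, then $P/Q$ is tight and $\chi(P)=\chi(P/Q)+\chi(P[Q])$.*

*(ii) If $P$ refines $P'$, then $P[U]$ is exact for every $U\in P'$.*

*(iii) $P\wedge P'$ and $P\vee P'$ are tight, and $\chi(P)+\chi(P')=\chi(P\wedge P')+\chi(P\vee P')$.*

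**Proof.** The sets $\delta(P/Q)$ and $\delta(P[Q])$ are disjoint subsets of $\delta(P)$. By (2), the first has weight at least $|P|-|P[Q]|$. This proves (i).

For (ii), add the inequalities of (i) over all $U\in P'$. Both sides add up to $|P|-|P'|$, so each is an equality.

For (iii), every edge lies in at least as many of $\delta(P),\delta(P')$ as of $\delta(P\wedge P'),\delta(P\vee P')$. The bipartite intersection graph of the parts of $P$ and $P'$ has $|P\wedge P'|$ edges and $|P\vee P'|$ components. Hence $|P|+|P'|\le|P\wedge P'|+|P\vee P'|$, and (2) forces equality throughout. □

By (iii), some tight $v$-partition $\Pi_v$ refines all others. If $\pi$ divides a part of $\Pi_v$ into two or more sets, then $z(\delta(\pi))>|\pi|-1$. Otherwise refining $\Pi_v$ by $\pi$ would violate (2) or give a finer tight partition. Together with (i), this shows:

$$\text{a part of }\Pi_v\text{ that avoids a hub }u\text{ lies within one part of }\Pi_u. \tag{4}$$

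### 3.3. Sets that need not be split

Let $u$ be a hub and let $\mathcal U\subseteq\mathbb R^E$ be a subspace. A nonempty set $Q\subseteq V-u$ is *contractible for $u$ modulo $\mathcal U$* if, for every tight $u$-partition $P$, the trace $P[Q]$ is exact and $\chi(P[Q])\in\mathcal U$. By Lemma 3.2(i), replacing $P$ by $P/Q$ then preserves tightness and changes the vector by an element of $\mathcal U$.

**Lemma 3.3.** *Let $\hat S$ be a tight proper separation, and let $u\in S^*$ be a hub. Then $Q=V\setminus S^*$ is contractible for $u$ modulo $\mathcal U_0$.*

**Proof.** Let $\pi=\{Q_0,\dots,Q_k\}$ be the trace on $Q$ of a tight $u$-partition. We may assume $k\ge1$. By Lemma 3.2(i), $z(\delta(\pi))\le k$.

If $\Gamma(\hat S)=\emptyset$, counting edges gives

$$2z(\delta(\pi))=\sum_{i=0}^k d(Q_i)-d(S)\ge2(k+1)-2=2k .$$

Otherwise let $Q_0$ contain the boundary node. Put $R=Q_1\cup\dots\cup Q_k$, and let $A$ be the set of edges between $R$ and $S^*$. Then $A\subseteq\delta(\hat S)$, so $z(A)\le1$, and

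$$2z(\delta(\pi))=\sum_{i=1}^k d(Q_i)+d(R)-2z(A)\ge2k .$$

In either case equality holds. So $\pi$ is exact, all cuts in the relevant identity are tight, and in the second case $A=\delta(\hat S)$. Both identities hold edge by edge, and hence $\chi(\pi)\in\mathcal U_0$. □

**Lemma 3.4.** *Let $u$ and $v$ be distinct hubs. Let $X$ be the part of $\Pi_v$ containing $u$, and let $Y$ be the part of $\Pi_u$ containing $v$. Then $Q=Y\cup(V\setminus X)$ is contractible for $u$ modulo $\mathcal U_0+\mathcal U_v$.*

**Proof.** Put $R=V\setminus(X\cup Y)$, so that $Q=Y\cup R$ and $u\notin Q$. For $w\in R$, statement (4) shows that the parts of $\Pi_u$ and $\Pi_v$ containing $w$ contain each other. Thus $R$ is a union of common parts $C_1,\dots,C_m$ of $\Pi_u$ and $\Pi_v$, possibly with $m=0$.

For disjoint nonempty sets $R_1,\dots,R_k\subseteq R$, define

$$\pi=\{Q\setminus(R_1\cup\dots\cup R_k),R_1,\dots,R_k\},\qquad \pi'=\{X,R_1,\dots,R_k\}.$$

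*Claim. If $\pi$ is a trace of a tight $u$-partition and $\pi'$ is a trace of a tight $v$-partition, then $\pi$ is exact and $\chi(\pi)\in\mathcal U_0+\mathcal U_v$.*

An edge between two of the sets $R_i$ lies in both $\delta(\pi)$ and $\delta(\pi')$. Any other edge leaving some $R_i$ lies in at least one of them, because $Q\cup X=V$. With Lemma 3.2(i), this gives

$$2k\ge z(\delta(\pi))+z(\delta(\pi'))\ge\sum_{i=1}^k d(R_i)\ge2k .$$

So $\pi$ and $\pi'$ are exact, every $R_i$ is a tight cut, and $\chi(\pi)=\sum_i\chi(R_i)-\chi(\pi')$. By Lemma 3.2(i), $\chi(\pi')\in\mathcal U_v$. This proves the claim.

Applied to $C_1,\dots,C_m$, the claim shows that $\Pi_u[Q]$ is exact. Hence $\Pi_u/Q$ is a tight $u$-partition, and $Q$ is one of its parts.

Now let $P$ be any tight $u$-partition. Since $\Pi_u$ refines $P$, the trace $P[Q]$ consists of one set containing $Y$ and of sets $R_1,\dots,R_k$ that are unions of common parts. Each $R_i$ is a part of the tight partition $P\wedge(\Pi_u/Q)$. By Lemma 3.2(ii), the partition $\Pi_u[R_i]=\Pi_v[R_i]$ is exact.

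We can therefore merge $R_1,\dots,R_k$ in $\Pi_v$ one after another, keeping tightness by Lemma 3.2(i). The resulting tight $v$-partition has $X,R_1,\dots,R_k$ among its parts. So the claim applies to $\pi=P[Q]$. □

### 3.4. The merge sequences

**Proof of Lemma 2.2.** Order the hubs arbitrarily. For a hub $u$, let $\mathcal Q_u$ consist of the following sets:

- the set of Lemma 3.3 for each $\hat S\in\mathcal L$, oriented so that $u\in S^*$;
- the set of Lemma 3.4 for each hub $v$ that precedes $u$.

Let $\mathcal F_u$ be the family of tight $u$-partitions that split no set of $\mathcal Q_u$. It contains $\{V-u\}$ and is closed under $\wedge$ and $\vee$. Merging the sets of $\mathcal Q_u$ one at a time turns any tight $u$-partition into a member of $\mathcal F_u$. Therefore

$$\mathcal U_u\subseteq\operatorname{span}\{\chi(P):P\in\mathcal F_u\}+\mathcal U_0+\sum_{v\text{ precedes }u}\mathcal U_v. \tag{5}$$

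Choose a maximal chain $P_0,\dots,P_m=\{V-u\}$ in $\mathcal F_u$, ordered from finest to coarsest. Its vectors span those of $\mathcal F_u$. Otherwise, take $P\in\mathcal F_u$ whose vector is outside the span and which is incomparable with the fewest members of the chain. By maximality, $P$ is incomparable with some $P_i$. Both $P\wedge P_i$ and $P\vee P_i$ are comparable with $P_i$ and with every $P_j$ that is comparable with $P$. Their vectors are thus in the span, contradicting Lemma 3.2(iii).

Let $U\in P_i\setminus P_{i-1}$. By Lemma 3.2, $P_{i-1}[U]$ is exact and $P_{i-1}/U\in\mathcal F_u$. Maximality gives $P_i=P_{i-1}/U$, so the chain is a merge sequence. Exactness of $P_{i-1}[U]$ gives (i), since $z=1$ on $F$.

Each $\chi(P_i)$ is a sum of layer vectors. By Lemma 3.1, (5), and induction along the order of the hubs, the vectors of $\mathcal L$ and of the layers span all tight constraints (1) and (2). As $x$ is an extreme point with $0<x<1$, the tight constraints (1)–(3) span $\mathbb R^E$. This gives (ii).

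Statement (iii) holds by construction when $\hat S\in\mathcal L$, and trivially when $\hat S$ is the cut of a piece of the hub in question. It remains to compare two hubs $v$ and $u$, with $v$ preceding $u$. In the notation of Lemma 3.4, $X$ lies in a piece $K_v$ of $v$, and $Q$ lies in a piece $K_u$ of $u$. Hence $K_u\cup K_v=V$. So $K_u$ contains the complement of $K_v$, and with it every other piece of $v$. The same holds with $u$ and $v$ exchanged. □

## 4. Counting tokens (Lemma 2.1)

Let $x$ be as in Lemma 2.1, and suppose for a contradiction that $\deg_E(v)\ge6$ for every hub $v$. Take $\mathcal L$, $\mathcal N$, and the merge sequences from Lemma 2.2. The family $\mathcal N$ is nested by (iii). It is nonempty by (ii), since $E\neq\emptyset$.

### 4.1. The tree of separations

Among all orientations of members of $\mathcal N$, take a minimal one, and let $r$ be a node of its first side. This separation lies below an orientation of every member, so $r$ is in no boundary. Orient every $\hat S\in\mathcal N$ so that $r\in S^*$. Then two incomparable members $\hat S,\hat T$ satisfy

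$$S\subseteq T^*\quad\text{and}\quad T\subseteq S^*. \tag{6}$$

Add the *top member* $\hat V=(V,\emptyset)$, which no edge covers. The order $\le$ now makes the members into a tree rooted at $\hat V$. The *bag* of a member $\hat S$ is obtained from $V\setminus S^*$ by removing the first side $C$ of every child $\hat C$.

For a node $w$, let $\mathcal T_w$ be the set of members whose bags contain $w$. It consists of the lowest member having $w$ in its first side, and of all members with boundary $\{w\}$. By (6), the parent of a member with boundary $\{w\}$ is again in $\mathcal T_w$. Hence $\mathcal T_w$ is a subtree. It lies below the tree edge from $\hat S$ to its parent if $w\in S$, lies on the other side of that edge if $w\in S^*$, and contains that edge if $w\in\Gamma(\hat S)$.

Consequently, the separations of $\mathcal N$ covered by an edge $ww'$ correspond to the tree edges of the path between $\mathcal T_w$ and $\mathcal T_{w'}$. We call it the *path* of $ww'$. It is empty if the two subtrees meet.

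For a hub $v\ne r$, let $D_v$ be the complement of the piece of $v$ that contains $r$. If $r$ is a hub, let $D_r=V$. We call $\hat D_v=(D_v,V\setminus D_v)$ a *hub member*. All other members are *ordinary*.

**Claim 4.1.** *The children of $\hat D_v$ are the cuts of the pieces of $v$ that avoid $r$, and the bag of $\hat D_v$ is $\{v\}$.*

**Proof.** These pieces partition $D_v-v$, so it suffices to show that each $\hat S<\hat D_v$ lies below one of them or equals one of them. Apply Lemma 2.2(iii). If $V\setminus S$ lies in a piece, then that piece contains $r$. This gives $S\supseteq D_v$ and so $\hat S=\hat D_v$, which is excluded. Hence $V\setminus S^*$ lies in a piece. That piece meets $D_v$, and therefore avoids $r$. □

In particular, different hubs have different hub members. Also, every child of an ordinary member belongs to $\mathcal L$ or is a hub member.

### 4.2. The surplus

Every edge of $E$ with a nonempty path places one *token* at each end of its path. By Claim 4.1, $\mathcal T_v=\{\hat D_v\}$ for a hub $v$, and no other $\mathcal T_w$ contains $\hat D_v$. So $\hat D_v$ gets a token from every edge of $E$ at $v$, and has at least six tokens.

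Assign $\chi(\hat S)$ to each $\hat S\in\mathcal L$. Assign $\chi(\{v\})$ and the vectors of all layers of $v$ to $\hat D_v$. Let $\mathcal S(\hat S)$ be the span of the vectors assigned to $\hat S$ and its descendants. The *surplus* of $\hat S$ is the integer

$$\sigma(\hat S)=(\text{number of tokens at }\hat S\text{ and its descendants})-2\dim\mathcal S(\hat S).$$

There are at most $2|E|$ tokens, and $\mathcal S(\hat V)=\mathbb R^E$. Hence

$$\sigma(\hat V)\le0. \tag{7}$$

For $A\subseteq E$ put $\operatorname{co}(A)=\sum_{e\in A}(1-2x_e)$, and let $\operatorname{co}(\hat S)=\operatorname{co}(\delta(\hat S)\cap E)$. Every summand is positive. The value is an integer for members of $\mathcal L$, and for layers by Lemma 2.2(i).

**Definition 4.1.** A member $\hat S$ is *rich* if $\sigma(\hat S)\ge2$. It is *good* if one of the following holds:

- it is rich;
- $\sigma(\hat S)>\operatorname{co}(\hat S)$;
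- $\sigma(\hat S)=\operatorname{co}(\hat S)$ and $\chi(\hat S)\in\mathcal S(\hat S)$.

A good member has nonnegative surplus. We prove by induction from the leaves that every member is good, and that every hub member outside $\mathcal L$ has surplus at least 4. The next two lemmas form the induction step, and both assume this statement for the children.

**Lemma 4.2.** *An ordinary member $\hat S$ is good. If its surplus is zero, then it has no token and all its children have surplus zero.*

**Proof.** Let $t$ be the number of tokens at $\hat S$, and put $\nu=t+\sum_{\hat C}\sigma(\hat C)$. Here and below, $\hat C$ ranges over the children of $\hat S$.

Among the edges whose paths end at $\hat S$, let $E^\uparrow$ contain those that cover $\hat S$, and let $E^\downarrow$ contain those that cover a child. Let $A$ be the set of edges of $E$ that cover two children. Then $t=|E^\uparrow|+|E^\downarrow|$ and

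$$\chi(\hat S)=\sum_{\hat C}\chi(\hat C)+\chi_{E^\uparrow}-\chi_{E^\downarrow}-2\chi_A. \tag{8}$$

Put $\Delta=t+\sum_{\hat C}\operatorname{co}(\hat C)-\operatorname{co}(\hat S)$. By (8),

$$\Delta/2=x(E^\uparrow)+\big(|E^\downarrow|-x(E^\downarrow)\big)+\big(|A|-2x(A)\big).$$

Thus $\Delta\ge0$, and $\Delta=0$ implies $\chi(\hat S)=\sum_{\hat C}\chi(\hat C)$. If $\hat S$ and all its children belong to $\mathcal L$, then taking the inner product of (8) with $x$ shows that $\Delta/2$ is an integer.

*Case 1: $\hat S\notin\mathcal L$ or $\chi(\hat S)\in\sum_{\hat C}\mathcal S(\hat C)$.* Then $\sigma(\hat S)\ge\nu$, which gives the assertion about zero surplus. If a child is rich, so is $\hat S$. Otherwise $\sigma(\hat S)\ge\operatorname{co}(\hat S)+\Delta$. If moreover $\sigma(\hat S)=\operatorname{co}(\hat S)$, then $\Delta=0$ and every child has $\sigma(\hat C)=\operatorname{co}(\hat C)$. In that event $\chi(\hat S)=\sum_{\hat C}\chi(\hat C)\in\mathcal S(\hat S)$. So $\hat S$ is good.

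*Case 2: $\hat S\in\mathcal L$ and $\chi(\hat S)\notin\sum_{\hat C}\mathcal S(\hat C)$.* Here $\operatorname{co}(\hat S)>0$, so goodness will imply positive surplus. We have $\sigma(\hat S)\ge\nu-2$, and may assume $\nu\le3$. Then no child has surplus 4 or more, so all children belong to $\mathcal L$.

If no child is rich, then $\Delta$ is a positive even integer, and $\sigma(\hat S)\ge\operatorname{co}(\hat S)+\Delta-2\ge\operatorname{co}(\hat S)$. Since $\chi(\hat S)\in\mathcal S(\hat S)$, the member is good.

Suppose that a child $\hat C$ is rich. Then $t$ and the integers $\operatorname{co}(\hat C')$ of the other children add up to at most one. There are three possibilities.

- All these numbers are zero. Then $\chi(\hat S)=\chi(\hat C)$, contrary to the assumption of Case 2.
- We have $t=1$. Then $\chi(\hat S)=\chi(\hat C)\pm\chi_{\{e\}}$ for some $e\in E$. This makes $x_e$ an integer, which is impossible.
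- Another child $\hat C'$ has $\operatorname{co}(\hat C')=1$. Then $\chi(\hat S)=\chi(\hat C)+\chi(\hat C')-2\chi_A$, so $2x(A)$ and $\operatorname{co}(A)$ are integers. As $A\subseteq\delta(\hat C')\cap E$, either $A$ is empty or it is this whole set. Hence $\chi(\hat S)=\chi(\hat C)\pm\chi(\hat C')$, again contrary to the assumption of Case 2. □

**Lemma 4.3.** *Every hub member $\hat D_v$ is rich. If $\hat D_v\notin\mathcal L$, then $\sigma(\hat D_v)\ge4$.*

**Proof.** We show that the tokens strictly below $\hat D_v$ pay for all layers of $v$. To this end we define a space and a surplus for every set $U$ that is a part of some partition in the merge sequence of $v$.

Let $\mathcal S'(U)$ be spanned by the spaces $\mathcal S(K)$ of the pieces $K\subseteq U$ that avoid $r$, and by the vectors of the layers $A_{U'}$ of $v$ with $U'\subseteq U$. Let $\sigma'(U)$ be the number of tokens in the subtrees of these pieces, plus two *borrowed* tokens if $r\in U$, minus $2\dim\mathcal S'(U)$. Define rich and good for the cut $U$ as in Definition 4.1, using $\sigma'$ and $\mathcal S'$. The pieces that avoid $r$ are good by induction. The piece containing $r$, if there is one, is rich.

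We claim that if the constituents $U_1,\dots,U_k$ of $U$ are good, then $U$ is good, and that $U$ is rich if some constituent is rich. We have

$$\chi(U)=\sum_j\chi(U_j)-2\chi_{A_U}. \tag{9}$$

Call the layer *new* if $\chi_{A_U}\notin\sum_j\mathcal S'(U_j)$. Then $\sigma'(U)\ge\sum_j\sigma'(U_j)-2$ if the layer is new, and $\sigma'(U)\ge\sum_j\sigma'(U_j)$ otherwise. A new layer is nonempty, so it has $\operatorname{co}(A_U)\ge1$ by integrality.

Suppose that no constituent is rich. Whether or not the layer is new, (9) gives

$$\sigma'(U)\ge\sum_j\operatorname{co}(U_j)-2\operatorname{co}(A_U)=\operatorname{co}(U).$$

Equality requires $\sigma'(U_j)=\operatorname{co}(U_j)$ for all $j$. Then $\chi(U_j)\in\mathcal S'(U_j)$ for all $j$, and $\chi(U)\in\mathcal S'(U)$ by (9). So $U$ is good.

Suppose now that $U_1$ is rich and $U$ is not. Then the layer is new and $\sum_{j\ge2}\sigma'(U_j)\le1$. In particular, no $U_j$ with $j\ge2$ is rich. Every edge of $A_U$ leaves one of these sets, so

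$$1\le\operatorname{co}(A_U)\le\sum_{j\ge2}\operatorname{co}(U_j)\le\sum_{j\ge2}\sigma'(U_j)\le1 .$$

Equality in the second inequality gives $\chi_{A_U}=\sum_{j\ge2}\chi(U_j)$, since every edge contributes positively to $\operatorname{co}$. Equality in the third gives $\chi(U_j)\in\mathcal S'(U_j)$ for all $j\ge2$. So the layer is not new, a contradiction. This proves the claim.

It follows that $V-v$ is good, and that it is rich if $r\ne v$. After returning the borrowed tokens, we see that at least $2\dim\mathcal S'(V-v)$ tokens lie strictly below $\hat D_v$.

The space $\mathcal S(\hat D_v)$ is spanned by $\mathcal S'(V-v)$, the vector $\chi(\{v\})$, and the vector $\chi(\hat D_v)$ if $\hat D_v\in\mathcal L$. At least six tokens lie at $\hat D_v$ itself. Hence $\sigma(\hat D_v)\ge2$, and $\sigma(\hat D_v)\ge4$ if $\hat D_v\notin\mathcal L$. □

The induction shows that $\hat V$ is good, so $\sigma(\hat V)=0$ by (7). By Lemmas 4.2 and 4.3, a member of surplus zero is ordinary, has no token, and has only children of surplus zero. Hence there are no tokens at all, and $0=\sigma(\hat V)=-2|E|$. This contradicts $E\neq\emptyset$. Lemma 2.1 follows, and with it Theorem 1.1.

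## 5. Discussion and open problems

Our cost guarantee is relative to the relaxation (1)–(3), which includes the partition inequalities. We do not claim it for the relaxation with cut and degree constraints alone.

We do not show that the degree bound $2b(v)+4$ is best possible. For 2-edge-connectivity, cost ratio 2 is compatible with degrees $2b(v)+2$ [15] and with degrees $b(v)+O(1)$ [14]. The main open question is whether Degree-Constrained 2-Connected Subgraph has a $(b(v)+O(1),2)$-approximation. An algorithm for this could not simply round all edges of value at least $1/2$ at the hubs, whereas our count uses $1-2x_e>0$ for every undecided edge.

It is also natural to ask whether partition inequalities help for $k$-connected spanning subgraphs with $k\ge3$. Our uncrossing uses both that every cut has requirement 2 and that a boundary has at most one node.

## References

[1] V. Auletta, Y. Dinitz, Z. Nutov, and D. Parente. A 2-approximation algorithm for finding an optimum 3-vertex-connected spanning subgraph. *J. Algorithms*, 32:21–30, 1999.

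[2] D. Chakrabarty, J. Könemann, and D. Pritchard. Hypergraphic LP relaxations for Steiner trees. arXiv:0910.0281.

[3] W. H. Cunningham. Optimal attack and reinforcement of a network. *J. ACM*, 32:549–561, 1985.

[4] A. Ene and A. Vakilian. Improved approximation algorithms for degree-bounded network design problems with node connectivity requirements. In *STOC*, pages 754–763, 2014.

[5] T. Feder, R. Motwani, and A. Zhu. $k$-connected spanning subgraphs of low degree. ECCC report TR06-041, 2006.

[6] L. Fleischer, K. Jain, and D. P. Williamson. Iterative rounding 2-approximation algorithms for minimum-cost vertex connectivity problems. *J. Comput. Syst. Sci.*, 72:838–867, 2006.

[7] T. Fukunaga, Z. Nutov, and R. Ravi. Iterative rounding approximation algorithms for degree-bounded node-connectivity network design. *SIAM J. Computing*, 44, 2015. arXiv:1203.3578.

[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

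[9] M. Grötschel and C. L. Monma. Integer polyhedra arising from certain network design problems with connectivity constraints. *SIAM J. Discrete Math.*, 3:502–523, 1990.

[10] L. Grout, J. Cheriyan, and B. Laekhanukit. On a partition LP relaxation for min-cost 2-node connected spanning subgraphs. *Oper. Res. Lett.*, 51, 2023.

[11] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21:39–60, 2001.

[12] R. Khandekar, G. Kortsarz, and Z. Nutov. On some network design problems with degree constraints. *J. Comput. Syst. Sci.*, 79, 2013.

[13] L. C. Lau, J. Naor, M. Salavatipour, and M. Singh. Survivable network design with degree or order constraints. *SIAM J. Computing*, 39:1062–1087, 2009.

[14] L. C. Lau and M. Singh. Additive approximation for bounded degree survivable network design. In *STOC*, pages 759–768, 2008.

[15] A. Louis and N. Vishnoi. Improved algorithm for degree bounded survivable network design problem. In *SWAT*, pages 408–419, 2010.

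[16] V. Nagarajan, R. Ravi, and M. Singh. Simpler analysis of LP extreme points for traveling salesman and survivable network design problems. *Oper. Res. Lett.*, 38:156–160, 2010.

[17] Z. Nutov. Degree constrained node-connectivity problems. *Algorithmica*, 70, 2014.

[18] M. Singh and L. A. Végh. Approximating minimum cost connectivity orientation and augmentation. arXiv:1307.4164.
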